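# ON NONLINEAR DENOMINATORS IN FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This paper determines how much one step of Dinkelbach's algorithm must gain when only the denominator is known. The numerator is any continuous concave function, the feasible set is compact and convex, the optimal ratio is positive, and the subproblems are solved exactly. For a denominator that is convex and nonnegative on the whole space, the relative error is at least squared in every step of every such problem if, and only if, the square root of the denominator is convex. This includes all nonnegative quadratics. For a nonnegative convex polynomial of even degree $d$, successive relative errors satisfy $\varepsilon_{k+1}^{d-1}\le\gamma_d\,\varepsilon_k^{d}$, and the best constant is $\gamma_d=\binom{d-1}{d/2}^2/(d-1)$. These bounds do not involve the dimension, the coefficients, or any smoothness of the numerator. It is then shown that, from a start within a factor two of the optimum, no method which finds the optimal value from the parametric subproblems can save more than a constant number of them, depending only on $d$, in the worst case. A numerical illustration is given in the Appendix.

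## 1. Introduction

Ratios have long been maximized through a sequence of differences. Isbell and Marlow [6] did this for linear functions. Dinkelbach [4], building on a theorem of Jagannathan [7], extended the procedure to a concave numerator $N$ and a convex denominator $D$. In his paper the convexity of $D$ serves to make each subproblem a concave program, and the nonlinear case appears as the less favorable one, since finite termination is lost. We ask whether a nonlinear denominator can, by itself, make the algorithm fast.

The speed of the algorithm has usually been studied through the optimal value $F(q)$ of the subproblem, to which it applies Newton's method. Schaible [12] proved superlinear convergence, local quadratic convergence under further conditions, and error estimates. Ibaraki [5] and Pardalos and Phillips [9] gave variants which enclose the optimum, and Chen, Zheng and Xia [3] obtained higher orders when $F$ is sufficiently differentiable. The closest work is that of Wang, Chen and Xia [15]. Given upper and positive lower bounds on $D$, they show that the best possible error of a deterministic method after $k$ subproblems is $\exp(-k\log k+O(k))$. They also show that Newton's method has the optimal order $s$ when $F$ is Hölder smooth of order $s\in(1,2]$. In all the estimates known to us, the constants, or the region in which fast convergence sets in, depend on the problem. We shall see that for nonnegative convex polynomial denominators no assumption on $F$ is needed, and that the constants depend on the degree alone.¹

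In Section 2 we express the worst step for a given denominator by a formula, and evaluate it with the help of a sharp inequality for convex polynomials.² In Section 3 we count subproblems, and give a variant with a certified stopping rule for denominators with a convex square root. Section 4 shows that these counts can hardly be improved by any parametric method. Section 5 treats denominators which take negative values outside the feasible set, as in Dinkelbach's own example. That example is taken up in the Appendix.

¹ For $D=\|x\|^2$ the subproblem is a proximal step. Lemma 3 below is then a relative of the familiar fact that the length of such a step, divided by its parameter, is monotone in the parameter.

² Ahmadi, Chaudhry and Zhang [1, Lemma 5] bound a convex polynomial from below by its tangent plane plus a multiple of its Hessian form; see also Slot, Steurer and Wiedmer [13]. That bound adds nothing to convexity in a direction where the Hessian vanishes, and these directions are the source of the order $d/(d-1)$. Lemma 4 with an unspecified constant follows from the equivalence of norms. We have not found the sharp constant in the literature.

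## 2. The Relationship between the Denominator and the Rate of Convergence

Let $S$ be a nonempty compact convex subset of $E^n$. Let $N$ be continuous and concave on $S$, and let $D$ be convex on all of $E^n$. Until the end of Section 4 we assume

$$D(x)\ge0\quad\text{for all }x\in E^n,\qquad D(x)>0\quad\text{for all }x\in S.$$

The two problems to be compared are

$$\text{(I)}\qquad q_0=\max\{N(x)/D(x)\mid x\in S\},$$

$$\text{(II)}\qquad F(q)=\max\{N(x)-qD(x)\mid x\in S\}.$$

We always assume $q_0>0$, and denote a solution of (I) by $x_0$. It is shown in [4] that $F$ is strictly decreasing, that $q_0$ is its zero, and that $x_0$ solves (II) for $q=q_0$.

Dinkelbach's algorithm starts with $0<q_1\le q_0$, takes any solution $x_k$ of (II) for $q=q_k$, and sets $q_{k+1}=N(x_k)/D(x_k)$. Then $q_k\le q_{k+1}\le q_0$. The *relative error* is

$$\varepsilon_k=1-q_k/q_0 .$$

For a subgradient $g\in\partial D(x)$ we write

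$$H(x,g,y,\varepsilon)=D(x)-D(y)+(1-\varepsilon)\,g\cdot(y-x),$$

$$\omega_D(\varepsilon)=\sup\{H(x,g,y,\varepsilon)/D(x)\mid D(x)>0,\ g\in\partial D(x),\ y\in E^n\}.$$

**Lemma 1:** Let $x$ solve (II) for some $q>0$. There is a $g\in\partial D(x)$ such that

$$N(y)-N(x)\le q\,g\cdot(y-x)\quad\text{for all }y\in S,\tag{1}$$

$$F(s)\le N(x)-sD(x)+s\max_{y\in S}H(x,g,y,1-q/s)\quad\text{for all }s>0.\tag{2}$$

*Proof:* The point $x$ minimizes the sum of $qD$ and the convex function equal to $-N$ on $S$ and to $+\infty$ elsewhere. Since $D$ is finite everywhere, the subdifferential of this sum is the sum of the subdifferentials [11, Theorem 23.8]. This gives (1). Subtracting $sD(y)$ in (1) and maximizing over $y$ gives (2).

**Lemma 2:** Fix $D$ and $0<\varepsilon<1$. The supremum of $\varepsilon_2$ over all $N$, $S$ and runs of the algorithm with $\varepsilon_1=\varepsilon$ equals $\omega_D(\varepsilon)$. It is unchanged if $N$ is required to be affine and $S$ to be a segment.

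*Proof:* With $s=q_0$ in (2) we have $0\le(q_2-q_0)D(x_1)+q_0\,\omega_D(\varepsilon)D(x_1)$. Hence $\varepsilon_2\le\omega_D(\varepsilon)$.

Conversely, let $x,g,y$ be given, and suppose first that $D>0$ on the segment $S=[x,y]$. Put

$$N(z)=c+(1-\varepsilon)\,g\cdot(z-x),\qquad c=\min_{z\in S}\{D(z)-(1-\varepsilon)\,g\cdot(z-x)\}.$$

Then $F(1)=0$, so that $q_0=1$. The subgradient inequality shows that $x$ solves (II) for $q_1=1-\varepsilon$. Taking $x_1=x$, we obtain

$$\varepsilon_2=1-c/D(x)\ge H(x,g,y,\varepsilon)/D(x).$$

If $D$ vanishes on $[x,y]$, let $z$ be the zero nearest to $x$. Then $g\cdot(z-x)<0$ and $D(y)\ge D(z)$, so replacing $y$ by $z$ does not decrease $H$. The value at $z$ is a limit of values at points of $[x,z)$, which have already been treated.

**Lemma 3:** If $\sqrt D$ is convex, then $H(x,g,y,\varepsilon)\le\varepsilon^2D(x)$ whenever $D(x)>0$ and $\varepsilon<1$, negative $\varepsilon$ included. Conversely, if $\omega_D(\varepsilon)\le\varepsilon^2$ for all $0<\varepsilon<1$, then $\sqrt D$ is convex.

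*Proof:* Put $h=\sqrt D$ and $a=g\cdot(y-x)/D(x)$. Where $D(x)>0$, the one-sided directional derivatives satisfy

$$h'(x;v)=D'(x;v)/(2h(x))\ge g\cdot v/(2h(x)).\tag{3}$$

a) If $h$ is convex, (3) gives $h(y)\ge h(x)(1+a/2)$. For $a\ge-2$ it follows that

$$H/D(x)\le1-(1+a/2)^2+(1-\varepsilon)a=-\varepsilon a-a^2/4\le\varepsilon^2 .$$

For $a<-2$ we have $H/D(x)\le1+(1-\varepsilon)a\le2\varepsilon-1\le\varepsilon^2$.

b) Let $\omega_D(\varepsilon)\le\varepsilon^2$ for $0<\varepsilon<1$. We claim that

$$h(y)\ge h(x)+g\cdot(y-x)/(2h(x))\quad\text{whenever }g\cdot(y-x)\le0.\tag{4}$$

For $-2<a<0$, the choice $\varepsilon=-a/2$ gives $D(y)/D(x)\ge(1+a/2)^2$, which is (4). For $a=0$ the claim follows from the convexity of $D$, and for $a\le-2$ from $h\ge0$.

Suppose that $h$ is not convex. Then on some segment $[y_0,y_1]$ the excess of $h$ over its chord has a positive maximum at an interior point $x$, and $h(x)>0$. Take $g\in\partial D(x)$. By (3), applied to $v=\pm(y_1-y_0)$, the right side of (4) has the same slope along the segment as the chord. It therefore exceeds $h$ at both endpoints. One endpoint $y$ satisfies $g\cdot(y-x)\le0$, and this contradicts (4).

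From now on $d\ge2$ is an even integer, and

$$\lambda=\frac d{d-1},\qquad\gamma_d=\frac1{d-1}\binom{d-1}{d/2}^2 .$$

Thus $\gamma_2,\gamma_4,\gamma_6,\gamma_8=1,3,20,175$, and $1\le\gamma_d\le4^{d-2}$.

**Lemma 4:** Let $B$ be a convex polynomial on $E^1$ of degree at most $d$, with $B(0)=B'(0)=0$. Then

$$B(t)\le\gamma_d\,(t/s)^d\,B(s)\quad\text{for }0<s\le t.$$

Moreover, there is such a polynomial $B_*$ with leading term $t^d$ and $B_*(1)=1/\gamma_d$.

*Proof:* We may take $s=1$. Let $d=2m+2$, and give the polynomials of degree at most $m$ the inner product $\langle f,\tilde f\rangle=\int_0^1(1-\tau)f\tilde f\,d\tau$. Since $B''\ge0$ on $E^1$, we have $B''=f_1^2+f_2^2$ with $f_1,f_2$ in this space. Taylor's formula gives

$$B(t)=t^d\left(\|M_tf_1\|^2+\|M_tf_2\|^2\right),\qquad(M_tf)(\tau)=t^{-m}f(t\tau).$$

It is therefore enough to prove $\|M_t\|^2\le\gamma_d$ for $t\ge1$. We use the orthonormal basis of Jacobi polynomials $P_0,\dots,P_m$ [14, Chapter IV], given by

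$$(1-\tau)P_j(\tau)=\sqrt{2j+2}\;\frac{(-1)^j}{j!}\,\frac{d^j}{d\tau^j}\left[\tau^j(1-\tau)^{j+1}\right].$$

This formula shows that $P_j(1)>0$.

a) *The matrix of $M_t$ has nonnegative entries.* We have $M_t=t^{-m}\exp(A\ln t)$, where $Af=\tau f'$. So it suffices to show that all entries $\langle P_i,AP_j\rangle$ are nonnegative. They equal $0$ for $i>j$, and $j$ for $i=j$. For $i<j$, integration by parts and orthogonality give

$$\langle P_i,AP_j\rangle=-\langle(\tau P_i)',P_j\rangle+\int_0^1\tau P_iP_j\,d\tau=\int_0^1P_iP_j\,d\tau .$$

For $i\le j$, the difference $P_i-P_i(1)$ is $1-\tau$ times a polynomial of degree less than $j$. Hence $\int_0^1P_iP_j=P_i(1)\int_0^1P_j$. The case $i=j$ shows that $\int_0^1P_j>0$, and the assertion follows.

b) *The last coordinate of $\tau^m$ is the smallest.* After $j$ integrations by parts,

$$v_j:=\langle\tau^m,P_j\rangle=\sqrt{2j+2}\,\binom mj\frac{m!\,(j+1)!}{(m+j+2)!}=\frac{\sqrt2\,m!^2}{d!}\,(j+1)^{3/2}\binom d{m-j}.$$

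With $i=m-j$ we have $\binom di\ge\binom{2i+2}i\ge(i+1)^2$ and $(i+1)(j+1)\ge m+1$. Hence $v_j\ge v_m>0$.

c) Since $M_t$ fixes $\tau^m$, its entries satisfy $\sum_jM_{ij}v_j=v_i$. By a) and b), the sum of row $i$ is at most $v_i/v_m$. Consequently

$$\|M_t\|^2\le\sum_{i,j}M_{ij}^2\le\frac{\sum_iv_i^2}{v_m^2}=\frac{\|\tau^m\|^2}{v_m^2}=\frac1{d(d-1)v_m^2}=\gamma_d .$$

Finally, $v_mP_m$ has leading coefficient 1. Thus $B_*''=d(d-1)v_m^2P_m^2$ defines a polynomial with leading term $t^d$ and $B_*(1)=d(d-1)v_m^2=1/\gamma_d$.

**Lemma 5:** If $D$ is a polynomial of degree at most $d$, then $\omega_D(\varepsilon)\le\gamma_d^{1/(d-1)}\varepsilon^\lambda$ for $0<\varepsilon<1$.

*Proof:* Put $\alpha=(\lambda-1)/\lambda^d$. Differentiation shows that, for $b>0$ and $\varepsilon>0$,

$$\max_s\,\{\varepsilon s-\alpha bs^d\}=b^{-1/(d-1)}\varepsilon^\lambda,\quad\text{attained at }s=\lambda(\varepsilon/b)^{1/(d-1)}.\tag{5}$$

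If $g\cdot(y-x)\ge0$, convexity gives $H\le-\varepsilon\,g\cdot(y-x)\le0$. Otherwise write $y=x+sv$ with $s>0$ and $g\cdot v=-D(x)$. Then

$$D(x+tv)/D(x)=1-t+B(t),\qquad H/D(x)=\varepsilon s-B(s),$$

where $B$ is as in Lemma 4. Since $D\ge0$, we have $B(t)\ge t-1$ for all $t$.

For $s\le\lambda$, Lemma 4 gives $B(s)\ge(s/\lambda)^dB(\lambda)/\gamma_d\ge\alpha s^d/\gamma_d$, and we apply (5) with $b=1/\gamma_d$. For $s>\lambda$, we apply (5) with $b=1$:

$$\varepsilon s-B(s)\le1-(1-\varepsilon)\lambda=\varepsilon\lambda-\alpha\lambda^d\le\varepsilon^\lambda .$$

We can now state the main result.

**Theorem 1:** Let $D$ be convex and nonnegative on $E^n$.

a) The inequality

$$\varepsilon_{k+1}\le\varepsilon_k^2$$

holds for all $N$ and $S$ as above, and in every step of every run, if, and only if, $\sqrt D$ is convex.

b) If $D$ is a polynomial of degree at most $d$, then for all such $N$ and $S$, and in every step,

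$$\varepsilon_{k+1}^{\,d-1}\le\gamma_d\,\varepsilon_k^{\,d}.$$

No smaller constant is valid for all such polynomials, even if $n=1$, $N$ is affine, and $\varepsilon_k$ is required to be arbitrarily small.

*Proof:* Part a) follows from Lemmas 2 and 3, and the inequality in b) from Lemmas 2 and 5. To show that the constant is best, fix $b>1$ and let

$$D_L(t)=1-t+\alpha b\,L^dB_*(t/L),\qquad L=\lambda(\varepsilon\gamma_d/b)^{1/(d-1)} .$$

This polynomial is convex and has degree $d$. As $\varepsilon\to0$, its coefficients tend to those of $1-t+\alpha bt^d$, which is strictly positive on $E^1$ by (5). Hence $D_L>0$ on $E^1$ for small $\varepsilon$. By (5) again,

$$H(0,-1,L,\varepsilon)=\varepsilon L-\alpha(b/\gamma_d)L^d=(\gamma_d/b)^{1/(d-1)}\varepsilon^\lambda .$$

Lemma 2 now provides a problem with $\varepsilon_1=\varepsilon$ and $\varepsilon_2^{d-1}\ge(\gamma_d/b)\varepsilon^d$. Since $b>1$ was arbitrary, the proof is complete.

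In particular, $\varepsilon_{k+1}\le4\varepsilon_k^{d/(d-1)}$ for every even degree.

Part a) applies to every nonnegative quadratic, since such a function has the form $\|Cx+c\|^2+\beta$ with $\beta\ge0$. It also applies to $h^p$ with $h\ge0$ convex and $p\ge2$, to $e^h$ with $h$ convex, and to finite sums and maxima of all these functions. Equality holds in every step for

$$N(x)=2x-1,\qquad D(x)=x^2,\qquad S=[1,1/q_1].\tag{6}$$

Here $q_0=1$, $x_k=1/q_k$ and $q_{k+1}=2q_k-q_k^2$, which is the classical iteration for a reciprocal.

## 3. The Number of Subproblems, and a Method for Denominators with Convex Square Root

In this section and the next, $R\ge2$, and $0<\delta\le1/2$ is the relative accuracy required.

**Theorem 2:** Let $q_0/R\le q_1\le q_0$. Dinkelbach's algorithm reaches a relative error of at most $\delta$ after at most

a) $\lceil\log_2(R\ln(1/\delta))\rceil$ subproblems if $\sqrt D$ is convex;

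b) $\log_\lambda\log_2(1/\delta)+2\log_2R+2d+3$ subproblems if $D$ is a nonnegative convex polynomial of degree at most $d$.

*Proof:* a) Theorem 1 gives $\varepsilon_{k+1}\le(1-1/R)^{2^k}\le\exp(-2^k/R)$.

b) We may suppose that the iterates considered are smaller than $q_0$. Write $D_k=D(x_k)$ and $F_k=F(q_k)$. First we show that

$$D_1\le2d^2R^2D_0.\tag{7}$$

Assume $D_1>D_0$, and put $p(t)=D(x_1+t(x_0-x_1))$ and $\sigma=-p'(0)>0$. Adding (1) at $x_1$ to (1) at $x_0$ gives $0\le q_1p'(0)-q_0p'(1)$. Hence $p'(1)\le-\sigma/R$.

As $p$ is a nonconstant nonnegative convex polynomial, $p'$ has a zero $t_0>1$, and $|p'+\sigma/2|\le\sigma/2$ on $[0,t_0]$. Markov's inequality [2] states that a polynomial of degree at most $j$, bounded in absolute value by $K$ on an interval of length $\ell$, has derivative bounded by $2j^2K/\ell$ there. Thus $p''\le M:=(d-1)^2\sigma/t_0$ on $[0,t_0]$, and

$$D_0\ge p(1)-p(t_0)\ge\frac{(\sigma/R)^2}{2M}\ge\frac{\sigma}{2(d-1)^2R^2}.$$

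Since $D_1-D_0\le\sigma$, inequality (7) follows.

Next we use an argument of Radzik [10]. We have

$$F_k\ge N(x_{k+1})-q_kD_{k+1}=F_{k+1}+F_kD_{k+1}/D_k .$$

So $F_{k+1}/F_k+D_{k+1}/D_k\le1$, and therefore $F_{k+1}D_{k+1}\le F_kD_k/4$. Furthermore,

$$(q_0-q_k)D_0\le F_k\le(q_0-q_k)D_k,$$

which also shows that $D_k\ge D_0$. Hence $\varepsilon_{k+1}\le4^{-k}(D_1/D_0)^2$.

After $\lceil\log_2(2d^2R^2)\rceil+d$ subproblems the error is thus at most $4^{-d}\le1/(2\gamma_d)$. Theorem 1 may be written as $\gamma_d\varepsilon_{k+1}\le(\gamma_d\varepsilon_k)^\lambda$, so $\lceil\log_\lambda\log_2(1/\delta)\rceil$ further subproblems suffice. Adding these numbers and using $2\log_2d\le d$ gives b).

Example (6) shows that the term $\log_2R$ really occurs. When $\sqrt D$ is convex it can be reduced to $\log_2\log_2R$, because each subproblem also supplies an upper bound for $q_0$. Let bounds $0<l_1\le q_0\le u_1\le Rl_1$ be known. The method is as follows.

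(A) Set $k=1$ and go to (B).

(B) Compare $l_k$ with $(1-\delta)u_k$.

(B₁) If $l_k\ge(1-\delta)u_k$, stop with the value $l_k$.

(B₂) Otherwise solve (II) for $q=\sqrt{l_ku_k}$, and let $T$ be the ratio $N/D$ at the solution. Set

$$l_{k+1}=\max\{l_k,\,T\},\qquad\frac1{u_{k+1}}=\max\left\{\frac1{u_k},\,\frac{2q-T}{q^2}\right\},$$

and return to (B) with $k+1$ in place of $k$.

If $l_1$ is the ratio at a feasible point, then so is every $l_k$.

**Theorem 3:** If $\sqrt D$ is convex, this method stops with $(1-\delta)q_0\le l_k\le q_0$ after at most

$$\lceil\log_2\log_2R\rceil+\lceil\log_2\log_2(1/\delta)\rceil$$

subproblems.

*Proof:* a) We show that $l_k\le q_0\le u_k$ for all $k$. Clearly $T\le q_0$. Inequality (2) with $s=q_0$ and Lemma 3 give $1-T/q_0\le(1-q/q_0)^2$, on whichever side of $q_0$ the value $q$ lies. This is the same as $1/q_0\ge(2q-T)/q^2$.

b) Put $r_k=l_k/u_k$, $a=\sqrt{r_k}$ and $z=T/q$. Then

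$$r_{k+1}=\max\{a,z\}\cdot\max\{a,2-z\}\ge a(2-a),$$

as is seen by considering $z\le a$, $a\le z\le2-a$ and $z\ge2-a$ in turn. Hence $r_{k+1}\ge\sqrt{r_k}$ and $1-r_{k+1}\le(1-r_k)^2$. The first inequality brings $r_k$ to at least $1/2$ within $\lceil\log_2\log_2R\rceil$ steps. The second then brings $1-r_k$ to at most $\delta$ within $\lceil\log_2\log_2(1/\delta)\rceil$ steps.

## 4. Lower Bounds for Arbitrary Parametric Methods

A *parametric method* knows $D$, $S$ and an interval containing $q_0$, but learns about $N$ only through (II). It chooses any real $q$, using all earlier answers, and receives a solution $x$ of (II) together with $N(x)$. After at most $k$ subproblems it announces a number $z$. It *succeeds* if $(1-\delta)q_0\le z\le q_0$. The task is thus to find the optimal value, as both methods of Section 3 do.

**Theorem 4:** a) Let $D(x)=x^2$ and $S=[R^{-1/2},1]$. If a deterministic parametric method succeeds for every continuous concave $N$ with $1\le q_0\le R$, then

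$$k\ge\log_2\log_2R+\log_2\log_2(1/\delta)-9.$$

b) Let $D(x)=1+x+x^d/d$, which is convex and at least $1/d$ on $E^1$, and let $S=[-1/2,1/2]$. If a randomized parametric method succeeds with probability at least $1/2$ for every continuous concave $N$ with $1\le q_0\le2$, then

$$k\ge\log_\lambda\log_2(1/\delta)-\log_\lambda(5d^2)-1.$$

The method of Section 3 is therefore within 11 subproblems of the best deterministic parametric method for its class, uniformly in $R$ and $\delta$. For degree $d$ and $R=2$, Dinkelbach's unmodified algorithm is within $O(d\log d)$ subproblems of the best randomized one, uniformly in $\delta$.

Both proofs use nested families of problems which give the same answers, a standard device [8]. The construction of a numerator from a prescribed $F$ in a) is similar in spirit to one in [15], where the denominator is linear.

*Proof of a):* Let $L=\ln R$. Call a continuously differentiable function $\Phi$ on $[0,L]$ *admissible* if $v=-\Phi'$ is positive and

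$$|\ln v(t)-\ln v(t')|\le|t-t'|,\qquad v(0)=v(L)=1,\qquad\Phi(0)=-\Phi(L)=L/2 .$$

(α) *Every admissible $\Phi$ comes from a problem.* The function $x(t)=\sqrt{v(t)e^{-t}}$ is nonincreasing with values in $S$, and $g(t)=2\sqrt{v(t)e^t}$ is nondecreasing. Define the concave function

$$N(x)=\min_{0\le t\le L}\{\Phi(t)-v(t)+g(t)x\}.$$

For $x=x(s)$, the expression in braces is Lipschitz in $t$. Its derivative is $g'(t)(x(s)-x(t))$ almost everywhere, because $g'(t)x(t)=v(t)+v'(t)$. So the minimum is attained at $t=s$. Hence $N(x(s))=\Phi(s)+v(s)$, and $g(s)=2e^sx(s)$ is a supergradient of $N$ at $x(s)$.

It follows that $x(s)$ is the only solution of (II) for $q=e^s$, and that $F(e^s)=\Phi(s)$. Thus $\ln q_0$ is the zero of $\Phi$, and the answer for $q=e^s$ depends only on $\Phi(s)$ and $\Phi'(s)$. For $q<1$ and $q>R$ the solutions are $1$ and $R^{-1/2}$ respectively, and these answers are the same for all admissible $\Phi$.

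(β) *The zero can be moved.* Suppose that $\Phi$ is admissible and $\Phi(t)=\mu-t$ on $J=(\mu-w,\mu+w)$. Define $s>0$ by $w=2s^2+2s$. We claim that $\Phi$ can be changed inside $J$, remaining admissible, so that $\Phi(t)=\mu+s^2-t$ on $(\mu,\mu+2s^2)$.

Put $v=1$ on this interval. The two remaining parts of $J$ have lengths $w$ and $2s$, and $v$ must have integral $w-s^2=s^2+2s$ over each. On a part of length $\ell$, take $v=\exp(\theta\cdot\text{distance to the nearer end})$ with $-1\le\theta\le1$. The integral then takes every value between $2(1-e^{-\ell/2})$ and $2(e^{\ell/2}-1)$. For $\ell=2s$ we have $2s\le s^2+2s\le2(e^s-1)$. For $\ell=w$, the inequality $1-e^{-y}\le2y/(2+y)$ gives

$$2(1-e^{-w/2})\le\frac{4(s^2+s)}{2+s+s^2}\le s^2+2s\le w .$$

This proves the claim. By symmetry, we can instead arrange $\Phi(t)=\mu-s^2-t$ on $(\mu-2s^2,\mu)$.

(γ) *Answering the method.* Put $\varphi(w)=2w+2\sqrt w$, $w_0=L/2$, and define $w_{j+1}$ by $w_j=\varphi(w_{j+1})$. Begin with $\Phi(t)=L/2-t$ and $J=(0,L)$.

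The two new intervals in (β) are disjoint. When the method chooses $q$, select one which does not contain $\ln q$ (either one if $q\le0$), make the corresponding change, and take that interval as the new $J$. Then answer according to (α). Later changes occur inside $J$ and do not affect this answer.

After $k$ answers, one more use of (β) gives two problems consistent with all of them, whose optimal values have the ratio $\exp(2w_{k+1})$. Success on both requires $2w_{k+1}\le-\ln(1-\delta)\le2\delta$. Hence $L/2\le\varphi^{k+1}(\delta)$, where the exponent denotes iteration.

Let $a=\lfloor\log_2\log_2(16/\delta)\rfloor-2\ge0$. Since $\varphi(w)/16\le(w/16)^{1/2}$ for $w\le1$, we have $\varphi^a(\delta)\le1$. For all $w>0$,

$$\varphi(w)\ge2w,\qquad\sqrt{\varphi(w)}+2\le\sqrt2\,(\sqrt w+2).$$

Using the first of these for $j\le a$ and the second for $j\ge a$, we get $\varphi^j(\delta)\le9\cdot2^{j-a}$ for all $j\ge0$. So $2^k\ge2^aL/36$. Since $a>\log_2\log_2(1/\delta)-3$ and $\log_2(36/\ln2)<6$, the assertion follows.

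*Proof of b):* Define positive numbers by $\eta_1=2^{-d}$ and

$$e_j=\eta_j^{d-1},\qquad w_j=\eta_j^d,\qquad r_j=2^{d+2}e_j,\qquad e_{j+1}=2^{-(d+j+10)}w_j .$$

By induction, $\eta_{j+1}\le\eta_j/4$. Hence $e_{j+1}\le e_j/4$ and $w_{j+1}\le w_j/16$.

Choose $\nu_j$ independently and uniformly from $\{0,1,\dots,2^{j+2}-1\}$, and put

$$\mu_1=1,\qquad\mu_{j+1}=\mu_j+3\nu_jr_{j+1},\qquad I_j=[\mu_j-r_j,\ \mu_j+r_j].$$

Given $\mu_j$, the possible intervals $I_{j+1}$ are disjoint. Also $\mu_{j+1}-\mu_j\le3w_j/64$, so that $0\le\mu_i-\mu_j\le w_j/20$ for $i>j$. Our numerators are the concave functions

$$N_j=\min\{L_1,\dots,L_j\},\qquad L_j(x)=\mu_j(1+x)+w_j-e_j|x| .$$

(α) For $i>j$ and $x\in S$ we have

$$L_i(x)-L_j(x)=(\mu_i-\mu_j)(1+x)+w_i-w_j+(e_j-e_i)|x| .$$

If $|x|\ge2\eta_j$, this is at least $-w_j+\frac32w_j>0$. If $|x|\le\eta_j/2$, it is at most $(\frac18+\frac1{16}-1+\frac12)w_j<0$. Consequently $N_j=L_j$ for $|x|\le2\eta_j$, and $N_i=N_j$ for $|x|\ge2\eta_j$ and $i>j$.

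(β) *If $q\notin I_j$, all $N_i$ with $i\ge j$ give the same answer.* For $|x|\le2\eta_j$ the one-sided derivatives of $N_j-qD$ have the form $\mu_j\pm e_j-q(1+x^{d-1})$. Here

$$|x^{d-1}|\le r_j/8\le1/2,\qquad e_j\le r_j/16,\qquad1\le\mu_j\le2 .$$

Thus $q(1+x^{d-1})$ is less than $\mu_j-r_j/4$ if $q<\mu_j-r_j$, and greater than $\mu_j+r_j/4$ if $q>\mu_j+r_j$. In either case $N_j-qD$ is strictly monotone on $[-2\eta_j,2\eta_j]$, so its maximizers satisfy $|x|\ge2\eta_j$.

Since $N_i\le N_j$ everywhere, with equality at such points, (II) has the same solutions for $N_i$ and $N_j$, with the same values of the numerator. We always return the smallest solution.

(γ) The optimal value for $N_j$ lies in $[\mu_j,\mu_j+e_j]\subset[1,2]$. The lower bound comes from $x=0$. The upper bound follows from $N_j\le\mu_j(1+x)+w_j$, $D\ge1+x\ge1/2$ and $2w_j\le e_j$.

(δ) Fix the random choices of the method. Consider the fictitious run in which its $i$-th parameter $z_i$ is answered according to $N_{i+1}$, and let $z_{k+1}$ be its output. Then $z_i$ depends only on $\nu_1,\dots,\nu_{i-1}$, and so lies in $I_{i+1}$ with probability at most $2^{-(i+2)}$. With probability at least $3/4$, none of these $k+1$ events occurs.

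In that case (β) shows that the fictitious run is the true run for $N_{k+2}$. By (γ), its output is at distance at least $15e_{k+2}$ from $q_0\le2$. Averaging over the choices of the method, we see that a success probability of at least $1/2$ for every numerator requires $\delta>e_{k+2}$.

Finally, $E_j=\log_2(1/e_j)$ satisfies $E_1=d(d-1)$ and $E_{j+1}=\lambda E_j+d+j+10$. Hence

$$E_j/\lambda^{j-1}\le d(d-1)+\sum_{i\ge1}(d+i+10)\lambda^{-i}=(d-1)(3d+10)\le5d^2 .$$

Therefore $\log_2(1/\delta)<5d^2\lambda^{k+1}$, which is the assertion.

## 5. Concluding Remarks

Nonnegativity of $D$ on the whole space was not used in Lemma 1, and $H$ is unchanged when a constant is added to $D$. Suppose that $D$ is a convex polynomial of degree at most $d$, positive on $S$, with $D\ge-\rho$ on $E^n$. Applying Lemma 5 to $D+\rho$, we obtain, for a solution $x$ of (II) and $s\ge q>0$,

$$F(s)\le F(q)-(s-q)D(x)+\gamma_d^{1/(d-1)}\,s\,(1-q/s)^\lambda\,(D(x)+\rho).\tag{8}$$

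Any $s$ which makes the right side nonpositive is an upper bound for $q_0$. Taking $s=q_0$ gives

$$\varepsilon_{k+1}\le\left(1+\rho/D(x_k)\right)\gamma_d^{1/(d-1)}\varepsilon_k^{\lambda}.$$

This covers the quadratic fractional programs of [4] with positive optimal value, since their denominators have a positive definite matrix.

Some such factor is necessary, for with a linear denominator a step may gain arbitrarily little, however small the error already is. Let $0<\theta<1$, $0<q_1<1$, $S=[\theta,1]$, $D(x)=x$ and $N(x)=q_1x+\theta(1-q_1)$. Then $q_0=1$, and the choice $x_1=1$ gives $\varepsilon_2=(1-\theta)\varepsilon_1$.

The results carry over to minimizing $P/Q$, where $P$ is convex, $Q$ is concave, and both are positive on $S$. Minimizing $P-pQ$ is the same as maximizing $Q-P/p$, so the hypotheses now fall on the numerator $P$. For a nonnegative quadratic over a concave function, for instance, the relative error $1-p_0/p_k$ is at least squared in every step.

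Finally, we have counted subproblems only, and not the work within them. For $d>2$ we have not determined the joint dependence on $R$ and $\delta$ up to an additive constant, as Theorems 3 and 4 a) do for $d=2$.

## Appendix

Dinkelbach's example is

$$\max\left\{\frac{-3x^2-2y^2+4x+8y-8}{x^2+(y-3)^2-1}\ \middle|\ x+3y\le5,\ x\ge0,\ y\ge0\right\}.$$

Here $d=2$ and $\rho=1$. His computation ends at $q=0.522$. The exact formulas in the Appendix of [4] give, for this $q$,

$$x=0.40654588,\qquad y=1.53115137,\qquad D=1.32279585,\qquad F(q)=0.000207364.$$

(The value $0.000451$ printed there differs from the one given by these formulas.) The ratio at this point is $q+F(q)/D=0.52215676\ldots$, which is a lower bound for $q_0$.

The usual upper bound $q+F(q)/\min_SD$ requires the solution of a further convex program. With $\min_SD=7/9$, it equals $0.52226661$. Inequality (8), on the other hand, reads

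$$F(s)\le0.000207364-1.32279585\,(s-0.522)+2.32279585\,(s-0.522)^2/s .$$

The right side is negative at $s=0.52215685$. Thus, without another subproblem,

$$0.52215676<q_0<0.52215685 .$$

This interval is about a thousand times shorter than the usual one. The exact value is $-13/4+(683/48)^{1/2}=0.522156766\ldots$

To illustrate Section 3, take $R=10^6$ and $\delta=10^{-12}$. On problem (6) with $q_1=10^{-6}$, Dinkelbach's algorithm needs 25 subproblems, and by Theorem 2 no problem with convex $\sqrt D$ needs more. For the method of Section 3, the recursion $r_{k+1}\ge\sqrt{r_k}\,(2-\sqrt{r_k})$ bounds $1-l_k/u_k$ successively by approximately

$$0.998,\quad0.913,\quad0.496,\quad0.0842,\quad0.00185,\quad8.6\cdot10^{-7},\quad1.8\cdot10^{-13}.$$

Seven subproblems therefore suffice for every such problem.
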